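# How Much Can Redundancy Reduce the Jumps in Tight Frame Missing Data Recovery?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tight framelet algorithm of Cai, Chan, Shen and Shen resets the known pixels after each thresholding step. This creates jumps, and redundancy of the frame is expected to make them smaller. We determine how much smaller they can be made. Pixels are missing independently with probability $r$, and the frame and thresholds are fixed in advance, with a prescribed total threshold. We take the largest jump over all inputs and all steps, and its mean square over the mask. We find the asymptotically optimal value over all tight frames, for every $r$. There are two transitions. For $r\ge\sqrt2-1$, no amount of redundancy improves on the best orthonormal basis. For $r\le 0.3381\ldots$, unions of many random bases are asymptotically optimal. In between, an explicit union of the pixel basis and Haar pairs is asymptotically optimal. The lower bound rests on a sharp Khinchin inequality for a one-parameter family of distributions. Its endpoint case proves a conjecture of Havrilla and Tkocz.

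## 1 Introduction

Suppose that an image with $N$ pixels is known only on a set $\Lambda$. The algorithms in [3, 4] repeatedly threshold the tight frame coefficients of the current image, synthesize a new image, and put the given values back on $\Lambda$. The last operation causes a jump between known and recovered pixels.

In [3, Section 4.3], Cai, Chan, Shen and Shen write the limiting jump as $\mathcal A^*e$, where $\mathcal A^*$ is the synthesis operator and $e$ is the change made to the coefficients. Since $\mathcal A^*$ annihilates part of $e$, they argue that more redundant frames generally give smaller jumps. They do not quantify the gain. Their main application is impulse noise, where $\Lambda$ is random.

In this paper we find the best possible gain in the worst case over inputs. Let each pixel be known independently with probability $q=1-r$. Put $q_0=2-\sqrt2$ and

$$
\Phi(q)=\begin{cases} q, & 0<q\le q_0,\\[2pt] \dfrac{q^3}{q^2+3(q-q_0)^2}, & q_0\le q\le q_*,\\[8pt] 2/\pi, & q_*\le q\le 1,\end{cases} \tag{1.1}
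$$

where $q_*=0.6618\ldots$ makes $\Phi$ continuous. We prove that the least normalized mean square of the largest jump, over all tight frames, lies between $\Phi(q)$ and $\Phi(q)+1/N$. Without redundancy the least value is $q$. The asymptotically best ratio of the jump sizes is therefore as follows.

| Noise level $r$ | 0 | 30% | 35% | 40% | $\ge\sqrt2-1$ |
|---|---|---|---|---|---|
| $\sqrt{\Phi(q)/q}$ | 0.798 | 0.954 | 0.986 | 0.999 | 1 |

In particular, there is no gain at the salt-and-pepper levels 50%, 70% and 90% tested in [3].

If only the limit of the algorithm is considered, the same answer holds for the part of the jump caused by thresholding. This part is the whole jump when the Gram matrix of the low-pass block is diagonal. For the whole limiting jump with an arbitrary low-pass block, we prove the weaker lower bound $2q/\pi$, for thresholds proportional to the row norms.

When no pixel is missing, the problem is that of large signed sums of vectors, and the constant $\sqrt{2/\pi}$ is known; see [1, 2]. Missing pixels lead us to Khinchin inequalities for variables with an atom at zero. The sharp $L_1$–$L_2$ inequality for random signs is due to Szarek [8]. Havrilla and Tkocz [6, Theorem 4] proved

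$$
\mathbb E\Big|\sum_j b_jY_j\Big|\ge \|b\|\,\mathbb E|Y| \tag{1.2}
$$

for independent copies of a symmetric $Y$ with $\mathbb P(Y=0)\ge1/2$. The three-point case follows from earlier work of Oleszkiewicz [7]. In [6, Section 4] it is shown that $1/2$ cannot be replaced by a number below $\sqrt2-1$, and this value is conjectured to be optimal. We prove that conjecture. We also find a symmetric distribution with the largest Khinchin constant for every prescribed lower bound on the atom.

We use Haagerup's integral method and his separation of large and small coefficients [5]. The main new step is an estimate of the integral by comparison with a parabola.

The paper is arranged as follows. Section 2 defines the jumps. Section 3 proves the Khinchin inequality. Section 4 derives the lower bounds and constructs the frames, and Section 5 concludes.

## 2 Tight Frames and Jumps

Throughout, $\|\cdot\|$ is the Euclidean norm and $\gamma=\sqrt{2/\pi}$. Let

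$$
\mathcal A=\begin{bmatrix}\mathcal L\\ \mathcal H\end{bmatrix},\qquad \mathcal L^*\mathcal L+\mathcal H^*\mathcal H=I,
$$

be a tight frame for $\mathbb R^N$. As in [3], we assume $\mathcal L^*\mathcal L\succeq\mu^2I$ for some $\mu>0$. The rows $a_1,\dots,a_K$ of $\mathcal H$ have thresholds $u_i\ge0$. Let $\mathcal T$ be soft thresholding. Then $\mathcal C=I-\mathcal T$ clips the $i$-th coordinate to $[-u_i,u_i]$.

Frames must be compared at equal thresholding strength. We measure it by

$$
\tau=\frac1N\sum_{i=1}^K u_i\|a_i\|.
$$

For an orthonormal basis with a common threshold, $\tau$ is that threshold. Replacing a row and its threshold by $k$ copies scaled by $k^{-1/2}$ changes neither the iterates nor $\tau$.

Let $P$ be the coordinate projection onto $\Lambda$. The input $f^0\in\mathbb R^N$ contains the data on $\Lambda$ and an initial guess elsewhere. Algorithm 1 of [3] is

$$
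\alpha^k=\begin{bmatrix}\mathcal Lf^0\\ \mathcal T\mathcal Hf^k\end{bmatrix},\qquad f^{k+1}=Pf^0+(I-P)\mathcal A^*\alpha^k .
$$

The map is a contraction with factor $1-\mu^2$ [3, Theorem 4.2]. We denote limits by $k=\infty$. The *jump* at step $k$ is

$$
j^k=P(f^0-\mathcal A^*\alpha^k)=P\mathcal L^*\mathcal L(f^k-f^0)+Py^k,\qquad y^k=\mathcal H^*\mathcal C\mathcal Hf^k. \tag{2.1}
$$

The vector $j^\infty$ is the quantity $\mathcal A^*e$ of [3, Section 4.3], and $Py^\infty$ is its thresholding part. Define

$$
J=\sup_{f^0}\sup_{0\le k\le\infty}\|j^k\|,\qquad J_\infty=\sup_{f^0}\|j^\infty\|,\qquad J_{\rm th}=\sup_{f^0}\|Py^\infty\|.
$$

All three depend on $\Lambda$. Finally, let $h(x)=\sum_iu_i|\langle a_i,x\rangle|$.

**Lemma 2.1** *For every $x$, the input $f^0=tx$ gives $\langle x,y^0\rangle=\langle x,y^\infty\rangle=h(x)$ for all large $t$. Moreover,*

$$
J_{\rm th}=\max\{h(x):x=Px,\ \|x\|\le1\}\le J. \tag{2.2}
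$$

*If $\mathcal L^*\mathcal L$ is diagonal, then $J=J_\infty=J_{\rm th}$.*

Proof: The fixed point equation reads

$$
(I-P)\big(\mathcal L^*\mathcal L(f^\infty-f^0)+y^\infty\big)=0. \tag{2.3}
$$

Take the inner product with $f^\infty-f^0$, which vanishes on $\Lambda$. This gives $\|f^\infty-f^0\|\le\mu^{-2}\|u\|$, independently of the input. So for large $t$ and $k\in\{0,\infty\}$, the $i$-th entry of $\mathcal C\mathcal Hf^k$ is $u_i\operatorname{sgn}\langle a_i,x\rangle$ whenever $\langle a_i,x\rangle\neq0$. This proves the first claim.

For all inputs, all $k$ and all $x$, we have $\langle x,y^k\rangle\le h(x)$. Together with $j^0=Py^0$, this yields (2.2). If $\mathcal L^*\mathcal L$ is diagonal, then $j^k=Py^k$ for every $k$ by (2.1). □

## 3 A Sharp Khinchin Inequality

For $q\ge q_0$, put $w=3(1-q_0/q)$. The middle expression in (1.1) equals

$$
\frac{q}{1+w^2/3}=\frac{q_0}{(1-w/3)(1+w^2/3)}. \tag{3.1}
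$$

The last denominator has derivative $-(1-w)^2/3$, so (3.1) increases with $q$. It is below $2/\pi$ at $q=0.6618$ and above $2/\pi$ at $q=0.662$. This defines $q_*$.

Until Corollary 3.5 we assume $q_0\le q\le q_*$. Then $0\le w<0.35$ and $r=1-q>1/3$. Let

$$
X=\theta(\varepsilon+wU), \tag{3.2}
$$

where $\theta$ is Bernoulli with mean $q$, $\varepsilon$ is a random sign, $U$ is uniform on $[-1,1]$, and the three are independent. With $\operatorname{sinc}t=\sin t/t$, we have

$$
\mathbb E|X|=q,\qquad \sigma^2:=\mathbb EX^2=\frac{q^2}{\Phi(q)},\qquad \varphi(t):=\mathbb E\cos tX=r+q\cos t\operatorname{sinc}(wt).
$$

Write $\gamma\sigma=(1+d)q$. By (3.1),

$$
d\ge0,\qquad d\ge0.0035\ \text{ if } w\le0.3,\qquad d\ge0.008\ \text{ if } w\le 0.25. \tag{3.3}
$$

### 3.1 An Integral Estimate

We use the identity $|x|=\frac2\pi\int_0^\infty(1-\cos tx)\,t^{-2}dt$ and the function

$$
F(s)=\frac2\pi\int_0^\infty\frac{1-|\varphi(t)|^s}{t^2}\,dt.
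$$

Our goal is $F(s)\ge q\sqrt s$ for $s\ge2$. We begin with two values of $F$.

**Lemma 3.1** *$F(2)=\sqrt2\,q$ and $F(4)\ge2.0194\,q$.*

Proof: For even $s$, $F(s)=\mathbb E|X_1+\dots+X_s|$. Let $m_k=\mathbb E|\sum_{i\le k}(\varepsilon_i+wU_i)|$. Condition on the signs, and use $\mathbb E|U_1+U_2|=2/3$ and $\mathbb E|U_1+\dots+U_4|=14/15$. This gives

$$
m_1=1,\qquad m_2=1+\tfrac w3,\qquad m_3\ge\tfrac32,\qquad m_4\ge\tfrac32+\tfrac{7w}{20}.
$$

Since $qw=3(q-q_0)$, we get $F(2)=2qr+q^2m_2=\sqrt2\,q$ and

$$
\begin{aligned}
F(4)/q&=4r^3m_1+6qr^2m_2+4q^2rm_3+q^3m_4\\
&\ge4-6q_0+12q_0q-(6+7.05q_0)q^2+4.55q^3.
\end{aligned}
$$

The derivative of this cubic is convex, and it is negative at $q_0$ and at $0.662$. So the cubic is at least its value $2.01948\ldots$ at $0.662$. □

Next we examine $\varphi$ up to its first zero.

**Lemma 3.2** *The function $\varphi$ has a first positive zero $t_0$, with $\pi/2<t_0<\pi/(1+w)$. On $(0,t_0]$ it is strictly decreasing and satisfies*

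$$
\sigma t^2|\varphi'(t)|\le\big(2-2\varphi(t)\big)^{3/2},\qquad \varphi(t)\le\big(1-\sigma^2t^2/6\big)^3. \tag{3.4}
$$

Proof: Let $t_1=\pi/(1+w)$. For $0<t<t_1$ we have $|tX|<\pi$, so $\varphi'(t)=-\mathbb E X\sin tX<0$. Also $\varphi(\pi/2)=r>0$, while

$$
\varphi(t_1)=r-q\operatorname{sinc}\frac{2\pi w}{1+w}<0.
$$

Indeed, for $w\le1/4$ the sinc exceeds $0.75$ and $r/q\le1/\sqrt2$. For $w\ge1/4$ it exceeds $0.61$ and $r/q<0.57$.

For $|v|\le\pi$,

$$
3(1-\cos v)-v\sin v-\frac{v^2}2=\sum_{k\ge2}(-1)^k\frac{(2k-3)v^{2k}}{(2k)!}\ge0,
$$

because the terms alternate and decrease in modulus. Put $v=tX$ and take expectations. With $\xi=(2-2\varphi(t))/(\sigma^2t^2)$, we obtain

$$
t|\varphi'(t)|\le\sigma^2t^2\,\frac{3\xi-1}{2}\le\sigma^2t^2\xi^{3/2}.
$$

This is the first inequality in (3.4).

For the second, note that

$$
\kappa:=\frac{\mathbb EX^4}{\sigma^4}=\frac{1+2w^2+w^4/5}{q(1+w^2/3)^2}\le\frac{(1+4w^2/3)(1-w/3)}{q_0}\le\frac{1+w(4w-1)/3}{q_0}<1.8 .
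$$

Taylor's bound of order eight gives $\cos v\le1-v^2/2+v^4/24-v^6/900$ for $|v|\le\pi$. By Cauchy–Schwarz, $\mathbb EX^6\ge\kappa^2\sigma^6$. Put $z=\sigma^2t^2/2$, so that $z\le q\pi^2/2<3.3$. Then

$$
\varphi(t)\le1-z+\frac{\kappa z^2}6-\frac{8\kappa^2z^3}{900}\le1-z+0.3z^2-0.0288z^3\le(1-z/3)^3 .
$$

The middle step uses monotonicity in $\kappa\in[0,1.8]$, and the last holds for $z\le4$. □

We also need some facts about $Q(s)=\Gamma(s+1)/\Gamma(s+\frac12)$. Integration by parts and the beta integral give

$$
\frac2\pi\int_0^\infty\frac{1-(1-c^2t^2/2)_+^s}{t^2}\,dt=\gamma c\,Q(s),\qquad c,s>0. \tag{3.5}
$$

Hence $Q$ is increasing and concave. Subtracting the corresponding Gaussian integral and changing variables, we find

$$
W(s):=Q(s)-\sqrt s=\frac1{2\sqrt\pi}\int_0^\infty e^{-sz}\Big(z^{-3/2}-e^{-z}(1-e^{-z})^{-3/2}\Big)dz .
$$

The bracket is positive because $1-e^{-z}\ge ze^{-z/2}$. So $W$ is decreasing and convex. From

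$$
Q(2)=\frac8{3\sqrt\pi},\quad \frac{Q'(2)}{Q(2)}=2\log2-\frac76,\quad Q(4)=\frac{128}{35\sqrt\pi},\quad Q(8)=\frac{32768}{6435\sqrt\pi}
$$

we get

$$
Q(4)=2.06332\ldots,\qquad W(2)+2W'(2)=0.04404\ldots,\qquad W(8)=0.04451\ldots \tag{3.6}
$$

Watson's inequality [10] states that $Q(s)\ge\sqrt{s+1/4}$ for $s>0$. It implies

$$
W(s)\ge\frac{0.124}{\sqrt s},\qquad \frac{Q(3s)}{\sqrt3}\ge\sqrt s+\frac{0.0415}{\sqrt s}\qquad(s\ge8). \tag{3.7}
$$

**Proposition 3.3** *$F(s)\ge q\sqrt s$ for every $s\ge2$.*

Proof: Define

$$
D(s)=\gamma\sigma Q(s)-F(s),\qquad B(s)=\frac2\pi\int_{t_0}^\infty\frac{|\varphi(t)|^s}{t^2}\,dt.
$$

By (3.5),

$$
D(s)=\frac2\pi\lim_{\eta\downarrow0}\Big[\int_\eta^\infty\frac{|\varphi(t)|^s}{t^2}dt-\int_\eta^{\sqrt2/\sigma}\frac{(1-\sigma^2x^2/2)^s}{x^2}dx\Big].
$$

In the second integral substitute $x=\sqrt{2-2\varphi(t)}/\sigma$, with $0<t\le t_0$. Since $x=t+O(t^3)$, the change of cutoff contributes $O(\eta)$. Therefore

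$$
D(s)=\frac2\pi\int_0^{t_0}\varphi(t)^s\Big(\frac1{t^2}-\frac{\sigma|\varphi'(t)|}{(2-2\varphi(t))^{3/2}}\Big)dt+B(s).
$$

The bracket is nonnegative by (3.4). Thus $D$ is convex and nonincreasing, and $D\ge B$. Lemma 3.1 and (3.6) give

$$
D(2)/q=W(2)+dQ(2),\qquad D(4)/q\le0.044+dQ(4). \tag{3.8}
$$

The proposition is equivalent to

$$
D(s)/q\le W(s)+dQ(s). \tag{3.9}
$$

*Case 1: $2\le s\le4$.* Write $s=2+2\lambda$. The convexity of $D$, with (3.6) and (3.8), gives

$$
D(s)/q\le W(2)+2\lambda W'(2)+d\big((1-\lambda)Q(2)+\lambda Q(4)\big).
$$

Since $W$ is convex and $Q$ is concave, (3.9) follows.

*Case 2: $4\le s\le8$.* Here $D(s)\le D(4)$, $Q(s)\ge Q(4)$ and $W(s)\ge W(8)>0.044$. So (3.8) gives (3.9).

*Case 3: $s\ge8$ and $w\le1/4$.* By (3.3), (3.7) and (3.8),

$$
W(s)+dQ(s)-\frac{D(s)}q\ge\frac{0.124}{\sqrt s}+0.008(\sqrt s-2.07)-0.044.
$$

The right side is at least $2\sqrt{0.000992}-0.06056>0$.

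*Case 4: $s\ge8$ and $w\ge1/4$.* We first bound $m=\sup_{t\ge t_0}|\varphi(t)|$. We have $\varphi\ge r-q>-1/3$ everywhere, and $\varphi\le r$ on $[t_0,3\pi/2]$. For $t\ge3\pi/2$, splitting at $7\pi/4$ gives

$$
\cos t\operatorname{sinc}(wt)\le\max\Big\{\tfrac1{\sqrt2}\operatorname{sinc}\tfrac{3\pi w}2,\ \operatorname{sinc}\tfrac{7\pi w}4\Big\}.
$$

Here we used that sinc decreases on $[0,\pi]$ and that $\operatorname{sinc}(7\pi w/4)>1/\pi$. For $w\ge1/4$ the maximum is below $0.714$ and $q>0.639$, so $m\le0.82$. For $w\ge0.3$ it is below $0.605$ and $q>0.65$, so $m\le0.75$.

The second inequality in (3.4), together with (3.5), gives

$$
F(s)\ge\gamma\sigma\,Q(3s)/\sqrt3-B(s).
$$

Also $B(s)\le m^{s-4}B(4)\le m^{s-4}D(4)$. The function $\sqrt s\,m^{s-4}$ decreases for $s\ge8$. Hence (3.7) and (3.8) yield

$$
\sqrt s\,\big(F(s)/q-\sqrt s\big)\ge0.0415+8d-(0.044+2.07d)\sqrt8\,m^4 .
$$

If $w\ge0.3$, then $\sqrt8\,m^4<0.9$ and the right side is positive. If $1/4\le w\le0.3$, then $\sqrt8\,m^4<1.28$. The right side is then at least $5.35d-0.015$, which is positive by (3.3). □

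### 3.2 The Inequality

**Theorem 3.4** *Let $q_0\le q\le q_*$, and let $X_1,X_2,\dots$ be independent copies of (3.2). For all $n$ and all $b\in\mathbb R^n$,*

$$
\mathbb E\Big|\sum_{j=1}^nb_jX_j\Big|\ge q\|b\|=\sqrt{\Phi(q)}\,\sigma\|b\|.
$$

Proof: We use induction on $n$. The case $n=1$ is an equality. We may assume that all $b_j>0$, that $\|b\|=1$, and that $a=b_1$ is the largest coefficient. Write the sum as $S=aX_1+V$, and put $c=\sqrt{1-a^2}$.

*Suppose $a\le1/\sqrt2$.* As in [5], the weighted arithmetic–geometric mean inequality gives

$$
\prod_j\varphi(b_jt)\le\sum_jb_j^2|\varphi(b_jt)|^{1/b_j^2}.
$$

By Proposition 3.3,

$$
\mathbb E|S|\ge\sum_jb_j^3F(b_j^{-2})\ge q.
$$

This case does not use the induction hypothesis, so it holds for any number of terms.

*Suppose $a\ge4/5$.* Condition on whether $X_1=0$. Jensen's inequality and the induction hypothesis give

$$
\mathbb E|S|\ge qa+r\,\mathbb E|V|\ge q(a+c/3).
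$$

The concave function $a+\sqrt{1-a^2}/3$ equals $1$ at $a=4/5$ and at $a=1$. Hence $\mathbb E|S|\ge q$.

*Suppose $1/\sqrt2<a<4/5$.* Let $G_1,G_2$ be the distribution functions of $aX_1$ and $V$, and let primes denote independent copies. By symmetry and the energy distance identity (see [9]),

$$
\mathbb E|S|=\frac a2\,\mathbb E|X_1+X_1'|+\frac12\,\mathbb E|V+V'|+\int_{\mathbb R}(G_1-G_2)^2. \tag{3.10}
$$

Every coefficient of $V+V'$ occurs twice, so the first case applies to this sum. The first two terms of (3.10) therefore total at least $q\rho$, where $\rho=(a+c)/\sqrt2\in[1.4/\sqrt2,1]$.

To bound the integral, let $M=a(1+w)<1.08$ and $g(x)=\min(x^2,M^2)$. Since $|aX_1|\le M$,

$$
(a^2-c^2)\sigma^2\le\mathbb Eg(aX_1)-\mathbb Eg(V)=\int_{\mathbb R} g'\,(G_2-G_1).
$$

We have $\int(g')^2=8M^3/3$ and $\sigma^4\ge q_0q$. Also

$$
(a^2-c^2)^2=4\rho^2(1+\rho)(1-\rho)\ge7(1-\rho).
$$

By Cauchy–Schwarz,

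$$
\int_{\mathbb R}(G_1-G_2)^2\ge\frac{21\,q_0}{8(1.08)^3}\,q(1-\rho)\ge q(1-\rho).
$$

Now (3.10) gives $\mathbb E|S|\ge q$. □

The case $q=q_0$ settles the conjecture from [6].

**Corollary 3.5** *Inequality (1.2) holds for independent copies of every symmetric integrable $Y$ with $\mathbb P(Y=0)\ge\sqrt2-1$.*

Proof: The variable $Y$ has the law of $\theta\varepsilon R$, where $\theta$ is Bernoulli with mean $q_0$, $R\ge0$, and the three factors are independent. Apply Jensen's inequality to the $R_j$, and then Theorem 3.4 with $w=0$:

$$
\mathbb E\Big|\sum_j b_jY_j\Big|\ge\mathbb ER\cdot\mathbb E\Big|\sum_j b_j\theta_j\varepsilon_j\Big|\ge q_0\,\mathbb ER\,\|b\|=\|b\|\,\mathbb E|Y|. \qquad\square
$$

## 4 Analysis of the Jumps

In this section each pixel belongs to $\Lambda$ independently with probability $q\in(0,1]$. The frame and the thresholds do not depend on $\Lambda$. We first prove the lower bound, then show that it is sharp, and finally consider $J_\infty$ for a general low-pass block.

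### 4.1 Lower Bound

**Theorem 4.1** *For every tight frame as in Section 2, and all nonnegative thresholds,*

$$
\mathbb EJ^2\ge\mathbb EJ_{\rm th}^2\ge\Phi(q)\,\tau^2N.
$$

Proof: There is a symmetric variable $Y$ with $\mathbb EY^2=1$ and $\mathbb P(Y\ne0)\le q$ such that

$$
\mathbb E\Big|\sum_j b_jY_j\Big|\ge\sqrt{\Phi(q)}\,\|b\|\quad\text{for all }b. \tag{4.1}
$$

For $q\le q_0$, take $Y=\theta\varepsilon/\sqrt q$ with $\mathbb E\theta=q$, and use Corollary 3.5. For $q\ge q_0$, take $Y=X/\sigma$ with parameter $\min(q,q_*)$, and use Theorem 3.4.

Since $\mathbb P(Y\neq0)\le q$, we can couple a vector $x=(Y_1,\dots,Y_N)$ of independent copies with $\Lambda$ so that $x=Px$. Then $h(x)\le J_{\rm th}\|x\|$ by Lemma 2.1. Applying (4.1) to each row $a_i$, and then Cauchy–Schwarz, we get

$$
\sqrt{\Phi(q)}\,\tau N\le\mathbb Eh(x)\le(\mathbb EJ_{\rm th}^2)^{1/2}\sqrt N. \qquad\square
$$

For comparison, suppose that the thresholded system is not redundant, that is, $K\le N$. By (2.2), $J_{\rm th}=\max_\pm\|\sum_i\pm u_iPa_i\|$. Averaging over the signs and over $\Lambda$ gives

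$$
\mathbb EJ^2\ge\mathbb EJ_{\rm th}^2\ge q\sum_iu_i^2\|a_i\|^2\ge q\,\tau^2N. \tag{4.2}
$$

The pixel basis attains (4.2), as the next proof shows.

### 4.2 Optimal Frames

**Theorem 4.2** *Let $N\ge2$, $0<q\le1$, $0<\mu<1$ and $T>0$. There is a tight frame with $\mathcal L=\mu I$ such that, for the thresholds $u_i=T\|a_i\|$, we have $J=J_\infty=J_{\rm th}$ and*

$$
\mathbb EJ^2\le\big(\Phi(q)+1/N\big)\,\tau^2N.
$$

Proof: Take unit vectors $v_i$ and weights $c_i\ge0$ with $\sum_i c_iv_iv_i^t=I$. Set $a_i=\sqrt{(1-\mu^2)c_i}\,v_i$. Together with $\mathcal L=\mu I$, these rows form a tight frame with

$$
\tau=T(1-\mu^2),\qquad h(x)=\tau\sum_ic_i|\langle v_i,x\rangle|.
$$

By Lemma 2.1, $J=J_\infty=J_{\rm th}$. Let $n=|\Lambda|$. We choose the vectors according to the range of $q$.

*The range $q\le q_0$.* Take the pixel basis $e_1,\dots,e_N$ with weights one. Then $h(x)=\tau\|x\|_1$ and $J^2=\tau^2n$. So $\mathbb EJ^2=q\tau^2N$. This identity holds for every $q$.

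*The range $q_0\le q\le q_*$.* Fix $\beta\in[0,1]$. Give each $e_i$ the weight $1-\beta$. For $i<j$, give each of the two vectors $(e_i\pm e_j)/\sqrt2$ the weight $\beta/(N-1)$. The required identity $\sum c_iv_iv_i^t=I$ holds, and

$$
\frac{h(x)}\tau=(1-\beta)\sum_i|x_i|+\frac{\sqrt2\,\beta}{N-1}\sum_{i<j}\max(|x_i|,|x_j|)=\sum_{j=1}^N\lambda(z_j)\,x_j^* .
$$

Here $x_j^*$ is the $j$-th largest of the $|x_i|$, and

$$
z_j=\frac{j-1}{N-1},\qquad \lambda(z)=1+\beta(\sqrt2-1-\sqrt2z).
$$

By (2.2) and Cauchy–Schwarz, $J^2\le\tau^2\sum_{j\le n}\lambda(z_j)^2$. The factorial moments of the binomial variable $n$ show that $N^{-1}\mathbb E\sum_{j\le n}z_j^p$ equals

$$
q,\qquad \frac{q^2}2,\qquad \frac{q^3}3+\frac{q^2/2-q^3/3}{N-1}
$$

for $p=0,1,2$, respectively. With $\Delta=q-q_0$, it follows that

$$
\frac{\mathbb EJ^2}{\tau^2N}\le q\Big[\Big(1-\frac{\beta\Delta}{\sqrt2}\Big)^2+\frac{\beta^2q^2}6\Big]+\frac{\beta^2}{3(N-1)}. \tag{4.3}
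$$

Choose $\beta=3\sqrt2\,\Delta/(q^2+3\Delta^2)$. This is less than $1$, since $\Delta<0.077$ and $q^2>0.34$. The first term in (4.3) becomes $q^3/(q^2+3\Delta^2)=\Phi(q)$, and the second is at most $1/N$.

*The range $q\ge q_*$.* Take the rows of $R$ independent uniformly distributed orthogonal matrices $O_k$, all with weight $1/R$. Then $h(x)/\tau=R^{-1}\sum_k\|O_kx\|_1$. These functions are $\sqrt N$-Lipschitz. By the law of large numbers, they almost surely converge uniformly on the unit sphere as $R\to\infty$. The limit is $\gamma N/\mathbb E\|g\|$, where $g$ is a standard Gaussian vector in $\mathbb R^N$.

The standard bound $\mathbb E\|g\|\ge N/\sqrt{N+1}$ shows that the square of the limit is at most $\frac2\pi(N+1)<\frac2\pi N+1$. A suitable finite union of bases therefore has the required property. □

Three further facts follow from these proofs.

1. The redundancy need not grow with $N$. If $\ell\ge2$ divides $N$, apply the construction on blocks of $\ell$ pixels. Since $J^2$ is additive over blocks, the normalized mean square is at most $\Phi(q)+1/\ell$.
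2. The bound (4.3) holds for every $q$, and its derivative at $\beta=0$ is $-\sqrt2\,q\Delta$. For even $N$, blocks of two pixels give $K=2N$. So redundancy two already beats (4.2) whenever $r<\sqrt2-1$.
3. The constant in (4.1) is the largest possible among symmetric variables with variance one and $\mathbb P(Y\ne0)\le q$. A larger constant would strengthen Theorem 4.1 and contradict Theorem 4.2 for large $N$.

### 4.3 The Whole Jump at the Limit

If $\mathcal L^*\mathcal L$ is not diagonal, as for the spline framelets of [3], the two terms in (2.1) may partly cancel at the limit. Theorem 4.1 still bounds $J$ and $J_{\rm th}$, but it does not bound $J_\infty$. The following estimate does.

**Proposition 4.3** *For every tight frame as in Section 2 with thresholds $u_i=T\|a_i\|$,*

$$
\mathbb EJ_\infty^2\ge\frac{2q}\pi\,\tau^2N.
$$

Proof: Put $G=\mathcal L^*\mathcal L$ and $P'=I-P$. By (2.1) and (2.3),

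$$
j^\infty=\Pi y^\infty,\qquad \Pi=I-GP'(P'GP')^{-1}P',
$$

where the inverse is taken on the range of $P'$. The matrix $\Pi$ is a projection onto the range of $P$, so $\operatorname{tr}\Pi=|\Lambda|$. The matrix $\Pi G$ is a Schur complement of $G$, so $\Pi G\preceq PGP$. Hence

$$
\sum_i\|a_i\|\,\|\Pi a_i\|\ge\operatorname{tr}\big(\Pi(I-G)\big)\ge\operatorname{tr}\big(P(I-G)\big)=\sum_i\|Pa_i\|^2.
$$

Let $g$ be a standard Gaussian vector on $\Lambda$. Lemma 2.1 with $x=\Pi^*g$ gives $h(\Pi^*g)\le J_\infty\|g\|$. Averaging over $g$,

$$
\gamma T\sum_i\|Pa_i\|^2\le\gamma\sum_iu_i\|\Pi a_i\|\le J_\infty\sqrt{|\Lambda|}.
$$

The left side has expectation $\gamma q\tau N$. The right side has expectation at most $(\mathbb EJ_\infty^2)^{1/2}\sqrt{qN}$. □

## 5 Conclusion

For independent missing pixels and a fixed total threshold, the function (1.1) gives the asymptotically smallest worst-case jump of the algorithm in [3]. Redundancy improves on the best nonredundant system exactly when the noise level is below $\sqrt2-1$, and never by more than the factor $\sqrt{2/\pi}$.

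These results concern jumps and not restoration quality. The extremal frames are not proposed for inpainting, and a redundant frame may still beat a particular wavelet basis. We have not determined whether $\Phi(q)$ also bounds the whole limiting jump from below for every non-diagonal $\mathcal L^*\mathcal L$.
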